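# Lower Bounds for the Estimation of Best *k*-Nets of Banach Valued Random Variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ be a bounded random variable in a separable uniformly convex Banach space. Cuesta and Matrán proved that its empirical best $k$-nets are strongly consistent if its best $k$-net is unique. We show that, for $k\ge2$ and in infinite dimension, no estimator has an asymptotically optimal covering radius for every such $X$, although any factor $1+\varepsilon$ can be guaranteed. For $k\ge3$, in $\ell_p$ $(1<p<\infty)$ and $L_p$ $(1<p\le2)$, we find all the nondecreasing functions of the optimal radius that can be guaranteed. In particular, in $\ell_2$ and for $k\ge 3$, every estimator obeying the law of Cuesta and Matrán loses a factor $\sqrt2$ on some distribution, and this constant is sharp. We also determine when an estimator can always converge to a single best $k$-net. Finally, we show that local uniform convexity does not suffice for consistent estimation, even for $k=1$ and under uniqueness.

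## 1. Introduction

Suppose that every value of a random signal has to be replaced by one of $k$ prototypes, and that what matters is the largest error which can occur. The distribution is unknown, so the prototypes are computed from a sample. They will nevertheless be applied to all the possible values, including those too rare to have been observed.

Formally, let $X$ be an essentially bounded random variable (r.v.) in a Banach space $B$. For $H=(h_1,\dots,h_k)\in B^k$ put

$$R(X,H)=\operatorname{ess\,sup}\,\min_i\|X-h_i\|,\qquad V(X)=\inf_H R(X,H).$$

A minimizer is a best $k$-net in the sense of Garkavi [9], or a Chebyshev center if $k=1$.

Cuesta and Matrán [7] obtained the Strong Law of Large Numbers (SLLN) for empirical best $k$-nets under two hypotheses: $B$ is uniformly convex, and the best $k$-net of $X$ is unique. They also gave a real r.v., without uniqueness, whose empirical best 2-nets oscillate. That example leaves two possibilities open. Its empirical nets are still asymptotically optimal, in the sense that they satisfy

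$$R(X,T_n)\to V(X),\tag{1}$$

where $T_n$ denotes the net computed from $n$ observations. Moreover, a different estimator does converge. One may therefore hope to remove uniqueness, either by asking only for (1) or by changing the estimator.

We prove that this fails even if both concessions are made. For separable uniformly convex $B$ the results are as follows.

a) An estimator satisfying (1) for every bounded $X$ exists only if $k=1$ or $\dim B<\infty$ (Corollary 11). Yet, for every $\varepsilon>0$, there is an estimator which always converges a.s. in norm to a net of radius at most $(1+\varepsilon)V(X)$ (Theorem 9).

b) Let $k\ge3$, and consider any estimator obeying the SLLN of [7], even if only for finitely supported distributions. For some bounded $X$ it satisfies $\limsup_n R(X,T_n)/V(X)\ge\kappa$ a.s., where

$$\kappa=2^{1-1/p}\ \text{ in }\ell_p\ (1<p<\infty),\qquad \kappa=2^{1/p}\ \text{ in }L_p\ (1<p\le2).$$

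Empirical nets never do worse. More generally, in these cases we characterize the nondecreasing functions $g$ for which $\limsup_n R(X,T_n)\le g(V(X))$ can be guaranteed (Theorem 12). For $k=2$, and in the other infinite-dimensional spaces, we obtain a constant greater than one but not its best value.

c) An estimator converging a.s. to some best $k$-net of every bounded $X$ exists exactly when $k=1$, or $k=2$ and $\dim B=1$ (Theorem 13).

A final example concerns the other hypothesis of [7]. It gives locally uniformly convex norms, arbitrarily near the Hilbert norm, for which Chebyshev centers are unique but have no norm consistent estimator.

The lower bounds come from increasing sequences of finite sets whose nearly optimal nets are all bad for the union. Constructing these sets is the main task. The passage from the sets to a distribution combines Gold's argument on identification in the limit [10] with the addition of undetectable masses, as in Bahadur and Savage [3]. The constant $\kappa$ is defined through infinite versions of the scatterings of Abbasi et al. [1]. They noticed the Euclidean scattering of ratio $\sqrt2$, which is one ingredient of our construction. A scattering alone gives no lower bound for estimators, as the case $k=1$ shows: the estimator has to be forced to use its centers.

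Most work on consistency concerns $k$-means; see Pollard [16] and Lember [15]. For power losses, uniqueness can be dropped there in considerable generality, since empirical solutions approach the set of theoretical ones. See Jaffe [11] and, for $k=1$ in separable uniformly convex spaces, [12]. The corresponding statement for best $k$-nets would imply (1), so by a) it is false. The inconsistency examples of Blanchard, Jaffe and Zhivotovskiy [4] concern empirical $k$-means under infinite variance. Amir [2] related uniform convexity to the uniform continuity of Chebyshev centers in the Hausdorff metric, but a sample does not approach a noncompact support in that metric. We are not aware of earlier inconsistency results for best $k$-nets which apply to every estimator.

## 2. Notation and Preliminary Results

Unless otherwise stated, $B\neq\{0\}$ is a real, separable, uniformly convex Banach space, and $k$ is fixed. The closed ball with center $a$ and radius $r$ is $D(a,r)$. A *$k$-set* is an element of $B^k$, and its coordinates are its *centers*. Uniqueness of $k$-sets is understood up to order, and convergence refers to

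$$\Delta(H,G)=\min_\pi\max_i\|h_i-g_{\pi(i)}\|,$$

where $\pi$ runs over the permutations.

For nonempty bounded $A\subset B$ we write

$$d(x,H)=\min_i\|x-h_i\|,\qquad R(A,H)=\sup_{x\in A}d(x,H),\qquad V(A)=\inf_HR(A,H),$$

$$K(A,\rho)=\{H\in B^k: R(A,H)\le\rho\}.$$

The function $R(A,\cdot)$ is 1-Lipschitz for $\Delta$. The set $K(A,\rho)$ is weakly closed, being an intersection of finite unions of closed convex sets. If $S(X)$ is the support of $X$, then $R(X,H)=R(S(X),H)$.

Let $X_1,X_2,\dots$ be independent copies of $X$. Almost surely they form a dense subset of $S(X)$. An *estimator* is a sequence of Borel maps $T_n:B^n\to B^k$, and we also write $T_n$ for $T_n(X_1,\dots,X_n)$. An *empirical best $k$-net* is a best $k$-net of $\{X_1,\dots,X_n\}$.

We call an estimator *exact* if (1) holds in probability for every finitely supported $X$ with a unique best $k$-net.

A *bound* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(r)\ge r$. It is *attainable* if there is an estimator such that, for every bounded $X$,

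$$\limsup_nR(X,T_n)\le g(V(X))\quad\text{a.s.}$$

A number $r>0$ is *critical* for $g$ if $g(s)<r$ for all $s<r$. Thus every $r>0$ is critical for the identity, and none is critical for $g(r)=(1+\varepsilon)r$.

We define $\kappa(B)$ as the supremum of the numbers $c$ for which there are infinite sequences $\{x_j\}$, $\{h_j\}$ in $B$ with

$$\|x_i-h_j\|\le1\quad(i<j),\qquad\|x_j-h_j\|\ge c\quad(j\ge1).\tag{2}$$

Such sequences are bounded. Constant sequences give $\kappa(B)\ge1$, and the path $x_2,h_3,x_1,h_2$ gives $\kappa(B)\le3$.

For $0<s<1$ let $\eta(s)$ be the supremum of $\|z\|$ over all $z$ such that $\|su\pm z\|\le1$ for some unit vector $u$. Uniform convexity gives $\eta(s)\to0$ as $s\to1$. For a unit vector $u$ we have

$$a\pm su\in D(b,1)\ \Rightarrow\ \|b-a\|\le\eta(s),\qquad a\pm su\in D(b,s)\ \Rightarrow\ b=a.\tag{3}$$

Besides the infinite Ramsey theorem, we use two known results.

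**SLLN for best $k$-nets** ([7, Theorem 12]). *If $X$ is bounded and has a unique best $k$-net, its empirical best $k$-nets converge to it a.s.*

For $k=1$ uniqueness is automatic. Every estimator with the property in this theorem is exact.

**Stability of $L_p$** (Krivine and Maurey [13]). *If $\{x_i\}$ and $\{h_j\}$ are bounded in $L_p$, $1\le p<\infty$, then $\lim_i\lim_j\|x_i-h_j\|=\lim_j\lim_i\|x_i-h_j\|$ whenever both sides exist.*

## 3. Attainable Bounds for Best *k*-Nets

Subsection A contains the tools for the upper bounds, followed by the constructions for the lower bounds. The statements about estimators are deduced in subsection B.

### A. Auxiliary Lemmata

We write $A_n\uparrow A$ when $A_1\subset A_2\subset\cdots$ are nonempty finite sets whose union is a dense subset of the bounded set $A$.

**Lemma 1.** *If $A_n\uparrow A$, then $A$ has a best $k$-net, $V(A_n)$ increases to $V(A)$, and $\bigcap_nK(A_n,\rho)=K(A,\rho)$ for every $\rho$.*

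*Proof.* The last statement follows from density. Let $r=\lim V(A_n)\le V(A)$, and take $H_n\in K(A_n,r+1/n)$. A center at distance greater than $r+1$ from $A$ can be replaced by a point of $A$, so we may suppose $\{H_n\}$ bounded. By reflexivity it has a weak cluster point $H$. This point lies in every $K(A_m,r+1/m)$, and hence $R(A,H)\le r$. ∎

The next lemma uses the selector of Kuratowski and Ryll-Nardzewski [14].

**Lemma 2.** *One can choose a point $\varphi(K)$ in each nonempty weakly closed $K\subset B^k$ in such a way that:*

a) *if weakly closed sets $K_n$ decrease to $K\ne\emptyset$, then $\varphi(K_n)\to\varphi(K)$ in norm;*

b) *$\varphi(K(\{x_1,\dots,x_n\},\rho))$ is a Borel function of $(x_1,\dots,x_n,\rho)$ on the closed set where $V(\{x_1,\dots,x_n\})\le\rho$.*

*Proof.* Give $B^k$ the maximum norm and fix a dense sequence $\{q_i\}$. Put $K^0=K$. Let $i_m(K)$ be the least $i$ such that $K^{m-1}\cap D(q_i,2^{-m})\neq\emptyset$, and call this intersection $K^m$. Define $\varphi(K)$ as the only point of $\bigcap_mK^m$.

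For a), we show by induction on $m$ that $i_m(K_n)=i_m(K)$ for large $n$. If this holds for the preceding indices, then from some $n$ onwards $K_n^{m-1}$ decreases to $K^{m-1}$. For each $i<i_m(K)$, the weakly compact sets $K_n^{m-1}\cap D(q_i,2^{-m})$ decrease to the empty set, so they are eventually empty. For $i=i_m(K)$ they are nonempty. This completes the induction, and gives $\|\varphi(K_n)-\varphi(K)\|\le2^{1-m}$ for large $n$.

For b), let $C$ be a nonempty finite intersection of closed balls. By weak compactness, $C$ meets $K(\{x_1,\dots,x_n\},\rho)$ if and only if $\inf_{H\in C}R(\{x_1,\dots,x_n\},H)\le\rho$. This infimum is Lipschitz in $(x_1,\dots,x_n)$. Thus every $i_m$ is Borel, and so is $\varphi=\lim_mq_{i_m}$. ∎

Scatterings were applied to covers by $k$ balls by Bourneuf and Pilipczuk [5]. We need an infinite counterpart.

**Lemma 3.** *If $A_n\uparrow A$ and $R(A_n,H_n)\le r$ for all $n$, then $\limsup_nR(A,H_n)\le\kappa(B)r$.*

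*Proof.* Let $r'>r$, and suppose that $R(A,H_n)>cr'$ for infinitely many $n$. By density we can choose $n_1<n_2<\cdots$ and $x_j\in A_{n_{j+1}}$ with $d(x_j,H_{n_j})>cr'$.

For $i<j$, color the pair $(i,j)$ with the index of a center of $H_{n_j}$ lying within $r'$ of $x_i$. By Ramsey's theorem there is an infinite set whose pairs all have one color. The corresponding points and centers, divided by $r'$, satisfy (2). Hence $c\le\kappa(B)$. Now let $r'\downarrow r$. ∎

**Proposition 4.**

a) *If $\dim B<\infty$, then $\kappa(B)=1$.*

b) *If $1<p<\infty$, then $\kappa(\ell_p)=2^{1-1/p}$.*

c) *If $1<p\le2$, then $\kappa(L_p)=2^{1/p}$, where $L_p=L_p[0,1]$.*

*Proof.* Take sequences as in (2). That condition is inherited by subsequences, so a) follows from compactness.

In $\ell_p$ we may suppose that $x_j\to x$ and $h_j\to h$ coordinatewise, that $\|x_j-x\|\to a$, and that $\|h_j-h\|\to b$. If $\{w_j\}$ is bounded and tends to zero coordinatewise, then

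$$\|y+w_j\|^p-\|y\|^p-\|w_j\|^p\to0,$$

as is seen by approximating $y$ with finitely supported vectors. Letting first $j$ and then $i$ tend to infinity in (2), we get $\|x-h\|^p+a^p+b^p\le1$. Consequently

$$c^p\le\|x-h\|^p+(a+b)^p\le2^{p-1}.$$

In $L_p$, pass to a subsequence for which both iterated limits of $\|x_i-h_j\|$ exist. By stability both are at most 1. Given $\varepsilon>0$, a further subsequence therefore satisfies $\|x_i-h_j\|\le1+\varepsilon$ for $i>j$. The vectors $d_j=x_j-h_j$ then satisfy $\|d_i+d_j\|\le2+\varepsilon$ for $i\ne j$.

We use two classical scalar facts, due to Schoenberg and Clarkson. First, the kernel $|a+b|^p-|a-b|^p$ is positive semidefinite. Indeed, it is $4ab$ if $p=2$, and a positive multiple of $\int_0^\infty\sin(at)\sin(bt)\,t^{-1-p}\,dt$ if $p<2$. Second,

$$|a+b|^p+|a-b|^p\ge(2a^2+2b^2)^{p/2}\ge2^{p-1}(|a|^p+|b|^p).$$

After integration these facts give

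$$N^2(2+\varepsilon)^p+O(N)\ \ge\sum_{i,j\le N}\|d_i+d_j\|^p\ \ge\ \frac12\sum_{i,j\le N}\big(\|d_i+d_j\|^p+\|d_i-d_j\|^p\big)\ \ge\ 2^{p-1}N^2c^p.$$

Letting $N\to\infty$ and $\varepsilon\to0$, we obtain $c^p\le2$.

For the reverse inequalities, let $2\alpha$ be the value claimed in b) or c), so that $\alpha<1$. There are a unit vector $u$ and vectors $e_j$, with supports disjoint from that of $u$, such that

$$\|e_j\|=\alpha,\qquad\|e_i+e_j\|=1\quad(i\ne j).\tag{4}$$

In $\ell_p$ take multiples of distinct basis vectors. In $L_p$ take multiples of the Rademacher functions of $[0,1/2]$, with $u$ supported on $(1/2,1]$. Then $x_j=-e_j$ and $h_j=e_j$ satisfy (2) with $c=2\alpha$. ∎

The only probabilistic step in the lower bounds is the following. It holds in any separable Banach space.

**Lemma 5.** *Let $S_1\subset S_2\subset\cdots$ be nonempty finite sets with bounded union $S$, and let $E_j\subset B^k$ be Borel sets. Let $\{T_n\}$ be an estimator such that, for every $j$ and every distribution with support $S_j$, $\Pr(T_n\in E_j)\to1$ as $n\to\infty$. Then there are a discrete r.v. $X$ with $S(X)=\overline S$ and integers $n_1<n_2<\cdots$ such that, a.s., $T_{n_j}\in E_j$ for all large $j$.*

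*Proof.* Let $U_j$ be uniform on $S_j$, and let $Q_1=U_1$. Given $Q_j$ with support $S_j$, choose $n_j>n_{j-1}$ such that $Q_j^{\otimes n_j}(T_{n_j}\notin E_j)\le2^{-j}$. Put

$$Q_{j+1}=(1-\varepsilon_j)Q_j+\varepsilon_jU_{j+1},\qquad\varepsilon_j=2^{-j-1}/n_j.$$

The $Q_j$ converge in total variation to a probability $P$ on $S$. It charges every point of $S$, because $\prod_j(1-\varepsilon_j)>0$. Its total variation distance from $Q_j$ is at most $\sum_{i\ge j}\varepsilon_i\le2^{-j}/n_j$. Therefore $P^{\otimes n_j}(T_{n_j}\notin E_j)\le2^{1-j}$, and the Borel–Cantelli lemma applies. ∎

We now construct the sets $S_j$. At stage $j$ a pair of opposite points will hold one center near a prescribed point $h_j$, because the neighboring balls narrowly fail to reach that pair. At later stages the optimal radius is slightly larger, and the pair no longer holds the center. This makes room for a point $x_j$ which is far from all the centers of stage $j$.

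**Lemma 6.** *Let $\dim B\ge2$, $m\in\{1,2\}$, $k\ge m+1$ and $1<c\le2$. Let $0<s_j<t_j<1$ with $s_j\to1$. Consider points $a^1,\dots,a^m$, bounded sequences $\{h_j\}$ and $\{x_j\}$, and unit vectors $u_j$. Put*

$$y_j^1=h_j+s_ju_j,\qquad y_j^2=h_j-s_ju_j.$$

*Assume that, after discarding finitely many indices:*

a) *$\|y_j^l-a^l\|=t_j$ for $l\le m$ and all $j$;*

b) *for every $i$, $\limsup_j\|x_i-h_j\|<1$ and, if $m=1$, also $\limsup_j\|y_i^2-h_j\|<1$;*

c) *$\liminf_j\|x_j-h_j\|\ge c$, and $\liminf_j\|x_j-a^l\|\ge c$ for $l\le m$;*

d) *there are $\delta>0$ and $f\in B^*$ with $\|f\|=1$ such that, for all $j$, $f(a^1-h_j)\ge1+\delta$ and, if $m=2$, also $f(h_j-a^2)\ge1+\delta$.*

*Then, after passing to a subsequence, there are finite sets $S_1\subset S_2\subset\cdots$ with bounded union $S$ such that*

$$V(S_j)=s_j,\qquad S_j\text{ has a unique best }k\text{-net},\qquad V(S)=1,\tag{5}$$

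$$\liminf_j\ \inf\{R(S,H):R(S_j,H)<t_j\}\ge c.\tag{6}$$

*Proof.* We may assume that $t_j-s_j+\eta(s_j)<\delta$ for all $j$. Fix a unit vector $v$ with $f(v)=0$. For $l\le m$ define

$$w_j^l=2a^l-y_j^l,\qquad b_j^l=a^l+(1-s_j/t_j)(w_j^l-a^l).$$

Thus $\|b_j^l-a^l\|=t_j-s_j$ and $\|w_j^l-b_j^l\|=s_j$.

Let $D(0,M)$ contain $a^1,\dots,a^m$ and all the $h_j$ and $x_j$. For $m<l\le k-1$ choose points $a^l$ of norm greater than $M+10$ and at mutual distances greater than 10, and put $b_j^l=a^l$. Set

$$G_j=(h_j,b_j^1,\dots,b_j^{k-1}),$$

$$F_j=\{y_j^1,y_j^2\}\cup\{w_j^l:l\le m\}\cup\{b_j^l\pm s_jv:l\le k-1\}.$$

Clearly $R(F_j,G_j)\le s_j$.

Each point $z$ of $F_i\cup\{x_i\}$ either lies in some $D(a^l,t_i)$ or is one of the points in b). Since $b_j^l\to a^l$, in both cases $\limsup_jd(z,G_j)<1$. As $s_j\to1$, we can extract a subsequence along which $R(F_i\cup\{x_i\},G_j)\le s_j$ whenever $i<j$. After renumbering, put

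$$S_j=F_1\cup\dots\cup F_j\cup\{x_1,\dots,x_{j-1}\}.$$

Then $R(S_j,G_j)\le s_j$, and the union $S$ is bounded.

Now let $R(S_j,H)<t_j$. We say that a center of $H$ *serves* the points at distance less than $t_j$ from it. Two points at distance at least $2t_j$ cannot be served by the same center. By a) and d), for $l\le m$,

$$\|w_j^l-y_j^l\|=2t_j,\qquad\|w_j^l-y_j^{3-l}\|=2\|a^l-h_j\|>2.\tag{7}$$

If $m=2$, then $f(a^1-a^2)\ge2+2\delta$, and so $\|w_j^1-w_j^2\|\ge2\|a^1-a^2\|-2s_j>2$. Hence the $k$ points

$$y_j^1,\qquad w_j^l\ \ (l\le m),\qquad a^l+s_jv\ \ (m<l\le k-1)$$

are at mutual distances at least $2t_j$. Each center serves exactly one of them, and we label $H=(h,b^1,\dots,b^{k-1})$ accordingly.

By (7) and the choice of the remote points, $y_j^1$ and $y_j^2$ are served by $h$ and by no other center. Thus (3) gives $\|h-h_j\|\le\eta(s_j)$.

We claim that the two points $z=b_j^l\pm s_jv$ are served only by $b^l$. This is clear for $l>m$. For $l\le m$ the remote centers are excluded, and so is $h$, because

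$$|f(z-h)|\ge1+\delta-(t_j-s_j)-\eta(s_j)>1.$$

If $m=2$ and $l=1$, the center $b^2$ is excluded as well, since

$$f(z-w_j^2)\ge f(a^1-a^2)+f(y_j^2-a^2)-(t_j-s_j)\ge2+3\delta-(t_j-s_j)>2.$$

The case $m=l=2$ is symmetric. This proves the claim, and (3) yields

$$\Delta(H,G_j)\le\eta(s_j).\tag{8}$$

If in addition $R(S_j,H)\le s_j$, each of the $k$ opposite pairs lies within $s_j$ of the only center which serves it. The second part of (3) then gives $H=G_j$ and $R(S_j,H)=s_j$. Together with Lemma 1 this proves (5).

Finally, (8) implies $R(S,H)\ge d(x_j,G_j)-\eta(s_j)$. Hence (6) follows from c). ∎

**Proposition 7.** *If $\dim B=\infty$, there is a number $c(B)>1$ with the following property. Whenever $0<s_j<t_j<1$ and $s_j\to1$, the hypotheses of Lemma 6 can be met with $m=1$ and $c=c(B)$.*

*Proof.* Fix a unit vector $u$ and $f\in B^*$ with $\|f\|=f(u)=1$. The set of unit vectors within $1/10$ of $u$ is not compact, for otherwise $u$ would have a compact neighborhood in $B$. It therefore contains a sequence $\{u_j\}$ whose mutual distances are bounded away from zero. By uniform convexity there is $\tau\in(0,1)$ with

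$$\|u_i+u_j\|\le2-\tau\qquad(i\ne j).$$

Choose $\gamma\in(1/2,1)$ with $\gamma(2-\tau)<1$, and put $c(B)=2\gamma$.

Let $p_j=(1+\gamma)u_j$. Passing to a subsequence of $\{u_j\}$, we may assume that $\psi(\lambda)=\lim_j\|\lambda u-p_j\|$ exists for every real $\lambda$. The function $\psi$ is continuous and differs from $|\lambda-1-\gamma|$ by at most $1/5$. Hence $\psi(\lambda)=1$ for some $\lambda\ge\gamma+9/5$. Put $a^1=\lambda u$ and, for large $j$,

$$h_j=a^1+t_j\frac{p_j-a^1}{\|p_j-a^1\|}-s_ju_j,\qquad x_j=-\gamma u_j.$$

Then a) holds, and $\|h_j-\gamma u_j\|\to0$.

For b), we have $\limsup_j\|x_i-h_j\|\le\gamma(2-\tau)<1$. Moreover $\|y_i^2+(1-\gamma)u_i\|\to0$, while for $i\neq j$

$$\|(1-\gamma)u_i+\gamma u_j\|\le(1-\gamma)(2-\tau)+2\gamma-1=1-(1-\gamma)\tau.$$

This gives the second part of b) for all large $i$.

Condition c) follows from $\|x_j-h_j\|\to2\gamma$ and $f(a^1-x_j)\ge\lambda>2$. Condition d) follows from $\liminf_jf(a^1-h_j)\ge\lambda-\gamma\ge9/5$. ∎

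**Proposition 8.** *Let $B=\ell_p$ with $1<p<\infty$, or $B=L_p$ with $1<p\le2$. Whenever $0<s_j<t_j<1$ and $s_j\to1$, the hypotheses of Lemma 6 can be met with $m=2$ and $c=\kappa(B)$.*

*Proof.* Take $u$, $e_j$ and $\alpha=\kappa(B)/2$ as in (4), and let $\beta=(1-\alpha^p)^{1/p}\in(0,1)$. For large $j$ the equation

$$(1+\beta-s_j)^p+(\alpha\lambda_j)^p=t_j^p$$

has a solution $\lambda_j>0$, and $\lambda_j\to1$. Put

$$a^1=(1+\beta)u,\qquad a^2=-a^1,\qquad u_j=u,\qquad h_j=\lambda_je_j,\qquad x_j=-s_je_j.$$

Condition a) is the equation for $\lambda_j$. Condition b) holds because, for $i\ne j$,

$$\|s_ie_i+e_j\|\le s_i\|e_i+e_j\|+(1-s_i)\|e_j\|=s_i+(1-s_i)\alpha<1.$$

Condition d) holds with $\delta=\beta$ and the norming functional of $u$, which vanishes on every $e_j$.

For c), we have $\|x_j-h_j\|\to2\alpha$ and $\|x_j-a^l\|^p\to(1+\beta)^p+\alpha^p$. In $\ell_p$ we have $\beta=\alpha$, so $1+\beta>2\alpha$. In $L_p$,

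$$(1+\beta)^p+\alpha^p\ge1+\beta^p+\alpha^p=2=(2\alpha)^p.\qquad∎$$

### B. Theorems on Estimation

We begin with what can be guaranteed. The estimator in b) keeps a working radius until the data refute it, as in the incremental clustering algorithms of Charikar et al. [6].

**Theorem 9.** *Let $k\ge1$.*

a) *For every bounded $X$, a.s. every sequence $\{H_n\}$ of empirical best $k$-nets satisfies $\limsup_nR(X,H_n)\le\kappa(B)V(X)$.*

b) *Let $g$ be a bound such that $g(r)\ge\kappa(B)r$ at every critical $r$. Then $g$ is attainable. The estimator can be chosen so that, whenever $V(X)$ is not critical, it converges a.s. in norm to a possibly random $k$-set.*

*Proof.* Put $A_n=\{X_1,\dots,X_n\}$, $V_n=V(A_n)$ and $r=V(X)$. Almost surely $A_n\uparrow S(X)$, and then $V_n\uparrow r$. Part a) follows from Lemma 3.

For b), define $\rho_1=g(V_1)$ and

$$\rho_n=\begin{cases}\rho_{n-1}&\text{if }V_n\le\rho_{n-1},\\ g(V_n)&\text{otherwise.}\end{cases}$$

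Then $V_n\le\rho_n\le g(r)$. By Lemmas 1 and 2, $T_n=\varphi(K(A_n,\rho_n))$ is an estimator. There are two possibilities.

Suppose that $\rho_n\ge r$ for some $n$. From then on $\rho_n$ equals a constant $\rho\in[r,g(r)]$, and $K(A_n,\rho)$ decreases to the nonempty set $K(S(X),\rho)$. By Lemma 2, $T_n$ converges in norm to an element of this set. Hence $\lim_nR(X,T_n)\le g(r)$.

Suppose instead that $\rho_n<r$ for all $n$. Since $V_n\to r$, the radius is changed infinitely often, so $g(V_n)<r$ for infinitely many $n$. As $g$ is nondecreasing, $r$ is critical. Lemma 3 now gives $\limsup_nR(X,T_n)\le\kappa(B)r\le g(r)$. ∎

**Theorem 10** (Lower bound for arbitrary estimators). *Assume one of the following:*

i) *$\dim B=\infty$, $k\ge2$, and $c=c(B)>1$ is the constant of Proposition 7;*

ii) *$B=\ell_p$ $(1<p<\infty)$ or $B=L_p$ $(1<p\le2)$, $k\ge3$, and $c=\kappa(B)$.*

*Then:*

a) *For every exact estimator there are a bounded discrete r.v. $X$ with $V(X)=1$ and a nonrandom sequence $n_1<n_2<\cdots$ such that*

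$$\liminf_jR(X,T_{n_j})\ge c\quad\text{a.s.}\tag{9}$$

b) *Every attainable bound $g$ satisfies $g(r)\ge cr$ at each critical $r$.*

*Proof.* For a), start with $s_j=1-2^{-j}$ and any $t_j\in(s_j,1)$. Lemma 6, with Proposition 7 or 8, provides a subsequence and sets $S_j$ satisfying (5) and (6). Let

$$E_j=\{H:R(S_j,H)<t_j\}.\tag{10}$$

By (5), an exact estimator satisfies the hypothesis of Lemma 5. The r.v. supplied by that lemma has $V(X)=V(S)=1$, and (6) gives (9).

For b), we may assume $r=1$, after replacing $g$ by $g(r\,\cdot)/r$ and rescaling the estimator. Since 1 is critical, we can repeat the construction with $t_j\in(g(s_j),1)$. An estimator attaining $g$ then satisfies the hypothesis of Lemma 5, so (9) holds for some $X$ with $V(X)=1$. Hence $g(1)\ge c$. ∎

**Corollary 11.** *The following statements are equivalent:*

a) *some estimator satisfies (1) in probability for every bounded $X$;*

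b) *the empirical best $k$-nets satisfy (1) a.s. for every bounded $X$;*

c) *$k=1$ or $\dim B<\infty$.*

*Proof.* An estimator as in a) is exact, so Theorem 10 shows that a) implies c). For $k=1$, b) follows from the SLLN of [7]. In finite dimension it follows from Theorem 9 and Proposition 4. Finally, b) implies a), since Lemma 2 gives a Borel choice of empirical nets. ∎

Infinite dimension alone does not produce this obstruction. The proof of Lemma 3 is valid in every Banach space, and the upper estimate in Proposition 4 b) is valid for $p=1$. Thus in $\ell_1$ the empirical best $k$-nets satisfy (1) a.s. for every $k$ and every bounded $X$.

**Theorem 12** (Characterization of the attainable bounds). *Let $k\ge3$. Let either $B=\ell_p$, $1<p<\infty$ and $\kappa=2^{1-1/p}$, or $B=L_p$, $1<p\le2$ and $\kappa=2^{1/p}$.*

a) *A bound $g$ is attainable if and only if $g(r)\ge\kappa r$ at every critical $r$.*

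b) *For $C\ge1$, the bound $g(r)=Cr$ is attainable if and only if $C>1$. It is attained by an exact estimator if and only if $C\ge\kappa$.*

*Proof.* Combine Proposition 4 with Theorems 9 and 10. For the last statement, note that any Borel choice of empirical best $k$-nets is exact. ∎

In finite dimension (1) holds, but the oscillation observed in [7] remains. It can be removed in the setting of that example, and in no other setting with $k\geq2$.

**Theorem 13.** *There is an estimator which, for every bounded $X$, converges a.s. to a possibly random best $k$-net of $X$ if and only if $k=1$, or $k=2$ and $\dim B=1$.*

*Proof.* For $k=1$ use the SLLN of [7]. Let $k=2$ and $B=\mathbb R$. If a compact set $A$ has extremes $m$ and $M$, it is contained in $[m,m+2V(A)]\cup[M-2V(A),M]$. So $(m+V(A),M-V(A))$ is a best 2-net of $A$. By Lemma 1, this net computed from the sample converges a.s. to the one computed from $S(X)$.

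In the remaining cases, suppose that such an estimator exists. We construct increasing finite sets $S_j$ with bounded union, and numbers $t_j>V(S_j)$. Lemma 5 then applies to the sets $E_j$ in (10). To reach a contradiction, it suffices to show that the $\Delta$-distance between $E_j$ and $E_{j+1}$ is bounded away from zero for large $j$.

*Case $k\ge3$.* Fix $u$ and $f$ with $\|u\|=\|f\|=f(u)=1$, and identify $\lambda\in\mathbb R$ with $\lambda u$. Take $4<a_1<a_2<\dots<5$ and put

$$S_j=\{-2,0,2\}\cup\{(-1)^ia_i:i\le j+1\}\cup\{100\,l:1\le l\le k-3\},\qquad t_j=\frac{a_{j+1}-2}{2}<\frac32.$$

Write $\sigma=(-1)^j$. The intervals $\sigma[2,a_j]$, $-\sigma[0,2]$ and $-\sigma[4,5]$, together with the remote points, show that $V(S_j)\le(a_j-2)/2<t_j$.

Let $H\in E_j$. The $k$ points $\sigma a_j$, $0$, $-\sigma a_{j+1}$ and $100\,l$ $(1\le l\le k-3)$ are served by different centers. The point $-2\sigma$ is at distance at least $2t_j$ from all of them except 0. So the center $h$ serving 0 also serves $-2\sigma$. It satisfies $\|h\|<3/2$ and $-\sigma f(h)>1/2$, while all the other centers have norm greater than $5/2$. Since $\sigma$ alternates, $\Delta(H,H')>1$ for $H\in E_j$ and $H'\in E_{j+1}$.

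*Case $k=2$, $\dim B\ge2$.* By continuity there are unit vectors $u,v$ with $\|u+v\|=\|u-v\|$. By strict convexity this common value exceeds 1. Consider the open set $U$ of pairs $(a,b)\in(0,1)^2$ such that

$$\|(1-a)u\pm bv\|<1,\qquad\|au\pm(1-b)v\|<1,\qquad\|au\pm bv\|>1.$$

Again by strict convexity, $U$ contains $(a,a)$ for all $a<1$ near 1. Choose $(a_j,b_j)\in U$ tending to $(1,1)$, with $a_j<b_j$ for even $j$ and $a_j>b_j$ for odd $j$. Let $s_j$ and $t_j$ be the smaller and the larger of $a_j,b_j$.

Let $F_j$ consist of the four points $\pm a_ju\pm b_jv$. Put $G_j=(b_jv,-b_jv)$ for even $j$ and $G_j=(a_ju,-a_ju)$ for odd $j$. Then $R(F_j,G_j)\le s_j$. Each point of $F_i$ is at distance less than 1 from both $\{u,-u\}$ and $\{v,-v\}$. Passing to a subsequence with alternating parities, we may therefore assume that $R(F_i,G_j)\le s_j$ for $i<j$. Thus $S_j=F_1\cup\dots\cup F_j$ satisfies $V(S_j)<t_j$.

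The long sides and the diagonals of the parallelogram $F_j$ have length at least $2t_j$. So, if $H\in E_j$, each of its centers serves the endpoints of one short side. By (3), $\Delta(H,G_j)\le\eta(s_j)\to0$. Since $G_j$ tends to $(v,-v)$ along the even indices and to $(u,-u)$ along the odd ones, the proof is complete. ∎

It remains to examine uniform convexity. For $k$-means with a strictly increasing loss, the convergence argument in [7, Corollary 4] uses only reflexivity and the Kadec–Klee property. It therefore applies in reflexive locally uniformly convex spaces. The following example shows that the SLLN for Chebyshev centers has no such extension, whatever the estimator. The series which makes the norm locally uniformly convex is a standard renorming device (see [8]).

**Example.** Let $B=\ell_2\oplus\ell_2$, with Hilbert norm $|\cdot|$ and elements $z=(x,y)$. Let $Q_m$ set the first $m$ coordinates of both $x$ and $y$ to zero. Given $0<\varepsilon<1$, define

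$$N(z)=\max\{(1+\varepsilon)|x|,|z|\},\qquad q(z)=\sum_{m\ge1}2^{-m}(x_m^2+y_m^2),$$

$$\|z\|^2=N(z)^2+\varepsilon\sum_{m\ge1}2^{-m}N(Q_mz)^2+\varepsilon q(z).$$

Then $|z|\le\|z\|\le(1+\varepsilon)^2|z|$. We claim the following.

*The norm $\|\cdot\|$ is locally uniformly convex, and every nonempty bounded set has a unique Chebyshev center. However, any estimator which converges in probability to this center for all finitely supported distributions is, for some bounded $X$, a.s. not convergent in norm.*

Every seminorm $p$ satisfies $2p(z)^2+2p(z')^2-p(z+z')^2\ge(p(z)-p(z'))^2$. Hence

$$2\|z\|^2+2\|z'\|^2-\|z+z'\|^2\ge\varepsilon q(z-z')+\varepsilon\sum_m2^{-m}\big(N(Q_mz)-N(Q_mz')\big)^2.\tag{11}$$

Let $\|z_n\|=\|z\|=1$ and $\|z_n+z\|\to2$. By (11), $z_n\to z$ coordinatewise and $N(Q_mz_n)\to N(Q_mz)$ for each $m$. Thus $\limsup_nN(z_n-z)\le2N(Q_mz)$, which tends to zero as $m\to\infty$. This proves local uniform convexity.

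Centers exist by reflexivity. If $h\ne h'$ were two centers of a set of radius $r$, then by (11) their midpoint would give a squared radius at most $r^2-\varepsilon q(h-h')/4<r^2$. So centers are unique.

Let $\{e_i\}$ and $\{e_i'\}$ be the usual bases of the two summands, and let $L=(1+\varepsilon)^{3/2}$. Consider vectors

$$z=te_i+y,\qquad\tfrac12\le|t|\le1,\qquad y\in\operatorname{span}\{e'_l:l\ge i\},\qquad|y|\le\varepsilon/2.$$

For these, $N(z)=(1+\varepsilon)|t|$, and $Q_mz=z$ when $m<i$. Therefore $\|z\|=L|t|+O(2^{-i})$, uniformly in $t$ and $y$. Choose $i_1<i_2<\cdots$ so that the error is at most $2^{-j-2}$ when $i=i_j$. Put

$$s_j=1-2^{-j},\qquad h_j=\tfrac\varepsilon4e'_{i_j},\qquad S_j=\{h_l\pm s_le_{i_l}:l\le j\}.$$

For $l<j$ we have

$$\|h_l\pm s_le_{i_l}-h_j\|\le Ls_l+2^{-l-2}\le Ls_j-2^{-j-2}\le\|s_je_{i_j}\|.$$

So $S_j$ lies in $D(h_j,\|s_je_{i_j}\|)$ and contains two opposite points of the boundary of this ball. Its Chebyshev center is therefore $h_j$.

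Lemma 5, with $k=1$ and $E_j=D(h_j,1/j)$, gives a bounded $X$ for which $\|T_{n_j}-h_j\|\to0$ a.s. The points $h_j$ are at mutual distances at least $\varepsilon/4$. Hence, with probability one, $\{T_n\}$ does not converge in norm.
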